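# Recovering the Unused Node Pairs in Subsampled Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** `SONNET` analyzes a large network through subgraphs that share $o$ nodes, and it reads only a proportion $p$ of the node pairs. We ask how well the pairs it reads determine the edge probabilities of the pairs it skips. For stochastic blockmodels with $K$ communities, each large enough to appear in every subgraph, we find the minimax risk up to absolute constants. With a single partition, the risk is that of independent sampling of pairs at rate $p$, plus a stitching cost of order $o^{-1}\log(1+K/o)$. An overlap growing faster than $\log K$ is therefore necessary and sufficient for this cost to vanish, even if it misses almost every community. One repetition of the partition removes the stitching cost, even with an empty overlap.

*Key words and phrases:* Data usage proportion, divide and conquer, label matching, minimax rate, stochastic blockmodel.

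## 1 Introduction

Chakrabarty et al. (2025a) proposed `SONNET` for community detection in large networks. The method draws an overlap of $o$ nodes and splits the other nodes into $s$ parts. It clusters each part together with the overlap, and then matches the labels on the overlap. The split may be repeated $r$ more times, and the case $r=0$ is called `SimpleSONNET`. The parameters are tuned by maximizing the *data usage proportion* $p$ under a time constraint.

This tuning rule treats a proportion $p$ of the pairs as equally informative however they are arranged. But the used pairs form a few large cliques, and a symmetry of the model that fixes the overlap can be applied to one part without changing the distribution of the data. How much is then lost about the unused pairs? The question also matters for cross-validation, where these pairs serve as the test set (Chakrabarty et al., 2025b).

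The minimax risk for the edge probability matrix is known when the network is fully observed (Gao et al., 2015; Klopp et al., 2017) and when pairs are observed independently (Gao et al., 2016; Gaucher and Klopp, 2019). For overlapping blocks, the guarantees we know of require the overlap to contain every community or to have full rank. We obtain matching upper and lower bounds for every $o$ and $r$, with no condition on rank, eigenvalues or separation.

Section 2 describes the model and the estimators. Section 3 states the results, and Section 4 proves them. Section 5 compares them with earlier work.

## 2 Definitions and Algorithms

### 2.1 Model and Subsampling Design

**Design** Let $n=o+sm$ with $s\ge2$. The overlap $S_0$ is a uniformly random set of $o$ nodes, and $U$ is its complement. In each round $\rho=0,\dots,r$, the set $U$ is split independently and uniformly into $s$ *parts* of size $m$. The parts of round $0$ are $U_1,\dots,U_s$.

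A pair of distinct nodes is *used* if it meets $S_0$ or lies within a part in some round. A given pair is used with probability

$$
p=1-\frac{(n-o)(n-o-1)}{n(n-1)}\Big(1-\frac{m-1}{n-o-1}\Big)^{r+1}\asymp\min\Big\{1,\frac{o+(r+1)m}{n}\Big\}. \tag{2.1}
$$

Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

**Stochastic Blockmodel** Let $0<\alpha\le1$, let $g\in[K]^n$ be a labeling, and let $P\in[0,\alpha]^{K\times K}$ be symmetric. Put $\Theta_{ij}=P_{g_ig_j}$ for all $i,j$. The edges $A_{ij}=A_{ji}$, $i<j$, are independent Bernoulli$(\Theta_{ij})$ variables, independent of the design.

Let $\pi_x$ be the proportion of nodes with label $x$. With $C_0=2400$, let $\mathcal P$ be the set of all such $\Theta$ for which every nonempty community satisfies

$$
m\pi_x\ge C_0\log n. \tag{2.2}
$$

This condition places every community in every part with high probability. It imposes nothing on the overlap. The minimax risk is

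$$
\mathcal R=\inf_{\hat\Theta}\sup_{\Theta\in\mathcal P}\ \frac1{n^2}\,\mathbb E\|\hat\Theta-\Theta\|_F^2,
$$

where $\hat\Theta$ may depend on the design and on the used entries of $A$.

**Least Squares** Given a set $\Omega$ of pairs and a set $\mathcal G$ of labelings, $\mathrm{LS}(\Omega,\mathcal G)$ denotes a matrix $(P'_{g'_ig'_j})$ minimizing $\sum_\Omega(A_{ij}-P'_{g'_ig'_j})^2$ over $g'\in\mathcal G$ and symmetric $P'\in[0,\alpha]^{K\times K}$. We write $\mathrm{LS}(\Omega)$ when $\mathcal G=[K]^n$.

We always estimate the used pairs by least squares on the used pairs, and the diagonal by zero. The algorithms below fill in the unused pairs, all of which lie in $U\times U$.

### 2.2 Stitching Through the Overlap

A set of nodes is *balanced* for a labeling if the proportion of each label in the set is between $1/2$ and $3/2$ times its proportion in the network. When no labeling is named, we mean the true one.

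A *correspondence* from $V$ to $V'$ is the law of a random pair $(i,i')\in V\times V'$ such that $i$ is uniform and $|V'|\,\mathbb P(i'=v)\in[1/3,3]$ for every $v\in V'$. If $V$ and $V'$ are balanced, we obtain one by drawing $i'$ uniformly from the nodes of $V'$ with label $g_i$. We call it the *twin correspondence*.

For a correspondence $\Gamma$ between two parts and a matrix $X$, define

$$
J(\Gamma;X)=\mathbb E_\Gamma(X_{ij}-X_{i'j'})^2+\frac1o\sum_{u\in S_0}\mathbb E_\Gamma(X_{iu}-X_{i'u})^2,
$$

where $(i,i')$ and $(j,j')$ are independent draws from $\Gamma$. The first term is the Gromov–Wasserstein distortion (Mémoli, 2011). The second anchors the correspondence to the overlap.

---

**Algorithm 1** `StitchSmall`

**Input** The pairs used in round $0$, with $1\le o\le m$.

**Output** An estimate of $\Theta$ between every two parts.

1. Divide the parts into two groups of $\lfloor s/2\rfloor$ and $\lceil s/2\rceil$ parts. For each group, run $\mathrm{LS}$ on the pairs lying within one of its parts. This defines $\tilde\Theta$ on each $U_q\times U_q$.
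2. For each $q$ and $u\in S_0$, let $\tilde\Theta_{U_q,u}$ be the column of $\tilde\Theta_{U_q,U_q}$ nearest to $A_{U_q,u}$.
3. For $q\ne q'$, find a correspondence $\Gamma$ from $U_q$ to $U_{q'}$ minimizing $J(\Gamma;\tilde\Theta)$.
4. Return $\hat\Theta_{ij}=\mathbb E_\Gamma[\tilde\Theta_{i'j}\mid i]$ for $i\in U_q$ and $j\in U_{q'}$.

---

**Algorithm 2** `StitchLarge`

**Input** The pairs meeting $S_0$, with $o\ge m$.

**Output** An estimate of $\Theta$ on $U\times U$.

1. Define $\tilde\Theta$ on $U\times S_0$ by $\mathrm{LS}(U\times S_0)$.
2. For $u\in S_0$, let $\tilde\Theta_{u,S_0}$ be the row of $\tilde\Theta_{U,S_0}$ nearest to $A_{u,S_0}$, ignoring coordinate $u$.
3. Find a correspondence $\Gamma$ from $U$ to $S_0$ minimizing $\mathbb E_\Gamma\|\tilde\Theta_{j,S_0}-\tilde\Theta_{j',S_0}\|^2$.
4. Return $\hat\Theta_{ij}=\mathbb E_\Gamma[\tilde\Theta_{ij'}\mid j]$.

---

### 2.3 Stitching Through Repetitions

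For $r\ge1$, we work with the first $t=\min\{r+1,\max(2,\lfloor s/16\rfloor)\}$ rounds. A pair of distinct nodes is *fresh* in round $\rho$ if it lies within a part in that round and did so in at most one earlier round. Each pair is thus fresh at most twice.

A labeling $g'$ with proportions $\pi'$ is *admissible* if the following hold in each of these $t$ rounds.

(i) Every part is balanced for $g'$.

(ii) For all nodes $i,k$ in a common part, possibly equal, and every label $y$, at least $m\pi'_y/4$ nodes with $g'$-label $y$ form fresh pairs with both $i$ and $k$.

---

**Algorithm 3** `StitchRepeat`

**Input** The set $\Omega$ of pairs lying within a part in one of the first $t$ rounds, and their entries in $A$.

**Output** An estimate of $\Theta$ on $U\times U$.

1. Let $\mathcal G$ be the set of admissible labelings.
2. Return $\mathrm{LS}(\Omega,\mathcal G)$, or zero if $\mathcal G$ is empty.

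---

## 3 Theoretical Results

In Theorems 1 and 2, we assume that $n$ exceeds an absolute constant and that

$$
3\le K\le m/\log^2n. \tag{3.1}
$$

Define

$$
\epsilon_0=\alpha\Big(\frac{K^2}{n^2}+\frac{\log K}{n}\Big),\qquad
\psi=\min\Big\{1,\frac1o\log\Big(1+\frac Ko\Big)\Big\},
$$

with $\psi=1$ when $o=0$. When pairs are observed independently with probability $p$, the minimax rate is $\min\{\alpha^2,\epsilon_0/p\}$ (Gao et al., 2016).

**Theorem 1.** *For the `SimpleSONNET` design ($r=0$) and every $o\ge0$,*

$$
\mathcal R\asymp\min\Big\{\alpha^2,\ \frac{\epsilon_0}{p}+\alpha^2\psi\Big\}.
$$

**Theorem 2.** *For the `SONNET` design with any $r\ge1$ and every $o\ge0$,*

$$
\mathcal R\asymp\min\Big\{\alpha^2,\ \frac{\epsilon_0}{p}\Big\}.
$$

Once the partition is repeated, the risk depends on $(s,o,r)$ only through $p$, up to constants. This justifies the data usage proportion as a measure of the information in the design. Without repetition, it can overstate that information by an unbounded factor.

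Theorem 1 also says how large the overlap must be when $r=0$.

- We have $\mathcal R/\alpha^2\to0$ if and only if $\epsilon_0/(p\alpha^2)\to0$ and $o/\log K\to\infty$.
- Suppose $K\le\sqrt n$, $o\le m$ and $\alpha m\ge K\log K$. Then the design matches independent sampling if and only if $o\gtrsim\sqrt{K\alpha m/\log K}$.

The upper bound in Theorem 1 rests on the following general bound, which needs neither (2.2) nor (3.1). It shows that an approximate symmetry of a blockmodel that is nearly invisible from a random overlap is nearly invisible from everywhere.

**Theorem 3.** *Let $B\in[0,1]^{K\times K}$ be symmetric. Let $\pi$ be the label proportions of any labeling, and let $\hat\pi$ be the proportions in a uniformly random set $S_0$ of $o\ge1$ nodes. Let $\gamma$ be a random probability law on $[K]^2$, depending on $S_0$ in any way, with both marginals between $\pi/6$ and $6\pi$. Given $(S_0,\gamma)$, draw $(x,x')$ and $(y,y')$ independently from $\gamma$. Then*

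$$
\mathbb E\sum_v\pi_v(B_{xv}-B_{x'v})^2\lesssim
\mathbb E\sum_v\hat\pi_v(B_{xv}-B_{x'v})^2+\mathbb E(B_{xy}-B_{x'y'})^2+\psi. \tag{3.2}
$$

A union bound over pairs of rows, in the spirit of Babai's (1981) random distinguishing sets, gives (3.2) with $(\log K)/o$ in place of $\psi$. The sharp term requires the symmetry of $B$ and the constraints on both marginals.

The estimators also yield community labels.

**Corollary 1.** *In the setting of Theorem 1 or 2, let $\hat\Theta$ attain the stated rate. Assume that all $K$ communities are nonempty, that $\pi_{max}\le\beta\pi_{min}$, and that $\sum_y\pi_y(P_{xy}-P_{x'y})^2\ge\tau\alpha^2$ for all $x\ne x'$. Then exact $K$-means on the rows of $\hat\Theta$ misclassifies an expected proportion $\lesssim\beta\mathcal R/(\tau\alpha^2)$ of the nodes.*

In particular, for fixed $\beta$ and $\tau$, consistent community detection from a single partition is possible with $\log K\ll o\ll K$.

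## 4 Supporting Results and Proofs

### 4.1 Preliminary lemmas

**Lemma 1.** *(Chernoff bounds; see Hoeffding, 1963) If $X$ is binomial or hypergeometric with mean $\mu$, and $0<\omega<1$, then*

$$
\mathbb P(X<(1-\omega)\mu)\le e^{-\omega^2\mu/2},\qquad
\mathbb P(X>(1+\omega)\mu)\le e^{-\omega^2\mu/3}.
$$

By (2.2), a uniformly random set of at least $m$ nodes is balanced except with probability $n^{-10}$. All our estimates lie in $[0,\alpha]$. An event of probability $O(1/n)$ therefore adds only $O(\epsilon_0)$ to the risk.

The next lemma is a standard least squares bound (compare Gao et al., 2015; Klopp et al., 2017). We prove it for an arbitrary set of pairs.

**Lemma 2.** *(a) If $\Omega$ and $\mathcal G$ are fixed and $g\in\mathcal G$, then $\tilde\Theta=\mathrm{LS}(\Omega,\mathcal G)$ satisfies $\mathbb E\sum_\Omega(\tilde\Theta_{ij}-\Theta_{ij})^2\lesssim n^2\epsilon_0$.*

*(b) Let $Y$ have independent Bernoulli coordinates with mean $\theta\in[0,\alpha]^I$. Let $\hat v$ be the point nearest to $Y$ in a fixed set $\mathcal V\subset[0,\alpha]^I$ of at most $K$ vectors. Then*

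$$
\mathbb E\|\hat v-\theta\|^2\lesssim\min_{v\in\mathcal V}\|v-\theta\|^2+\alpha\log K.
$$

*Proof.* Let $N$ be the centered observation vector.

(a) The error $\Delta$ on $\Omega$ satisfies $\|\Delta\|^2\le2\langle N,\Delta\rangle$. For each fitted labeling, $\Delta$ lies in a fixed linear space of dimension at most $K^2+1$. In that space, consider the symmetric convex body $\{\|\Delta\|_\infty\le\alpha,\ \|\Delta\|^2\le h\}$. It has a $1/2$-net, in its own norm, of at most $5^{K^2+1}$ points.

If $\|\Delta\|^2\ge h$, shrinking $\Delta$ to length $\sqrt h$ gives a point of the body whose inner product with $N$ is at least $h/2$. Some net point then has inner product at least $h/4$. By Bernstein's inequality,

$$
\mathbb P(\|\Delta\|^2\ge h)\le K^n5^{K^2+1}e^{-h/(35\alpha)}.
$$

Integrating over $h$ proves (a).

(b) Bernstein's inequality gives $|\langle N,v-\theta\rangle|\le\|v-\theta\|^2/4+\alpha h$ for all $v\in\mathcal V$, except with probability $2Ke^{-h/9}$. On this event, the inequality $\|Y-\hat v\|^2\le\|Y-v\|^2$ implies $\|\hat v-\theta\|^2\le3\|v-\theta\|^2+8\alpha h$. Integrating proves (b). □

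We apply Lemma 2 conditionally on the design. By part (a), the used pairs and the diagonal contribute $O(\epsilon_0)$ to the risk. Only the unused pairs need attention in the upper bounds.

### 4.2 Proof of general bound

**Proof of Theorem 3**

*Proof.* Denote the three expectations in (3.2) by $a$, $\hat a$ and $d$, in that order. Write $\xi=(x,x')$ and $\zeta=(y,y')$, and define

$$
z(\xi,v)=B_{xv}-B_{x'v},\qquad D(\xi)=\sum_v\pi_vz(\xi,v)^2,\qquad F(v)=\sum_{e\in[K]^2}\gamma(e)z(e,v)^2.
$$

Let $\bar F(v)=\mathbb EF(v)$, so that $a=\mathbb ED(\xi)=\sum_v\pi_v\bar F(v)$. Let $d(\xi)$ be the average of $(B_{xy}-B_{x'y'})^2$ over $\zeta\sim\gamma$.

Since $B$ is symmetric,

$$
B_{xy}-B_{x'y'}=z(\zeta,x)+z(\xi,y')=z(\xi,y)+z(\zeta,x'). \tag{4.1}
$$

Averaging over $\zeta$ and using the bounds on the marginals, we get, for $v\in\{x,x'\}$,

$$
F(v)\le2d(\xi)+12D(\xi),\qquad D(\xi)\le12d(\xi)+12F(v). \tag{4.2}
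$$

**Part 1: Labels that the overlap represents well.** Let $M=\{v:\hat\pi_v<\pi_v/2\}$. Lemma 1 gives $\mathbb P(v\in M)\le e^{-o\pi_v/8}$. Hence

$$
W:=\mathbb P(x\in M)\le\min\Big\{1,\ 6\sum_v\pi_ve^{-o\pi_v/8}\Big\}\lesssim\min\{1,K/o\}. \tag{4.3}
$$

Outside $M$, both marginals of $\gamma$ are at most $12\hat\pi$. The second inequality in (4.2) therefore gives

$$
\mathbb E[D(\xi);\ x\notin M\text{ or }x'\notin M]\lesssim\hat a+d. \tag{4.4}
$$

**Part 2: Reduction to columns with small error.** We have $a\le6\,\mathbb Ez(\xi,y)^2$. On the event $D(\zeta)>D(\xi)$, apply the last expression in (4.1) and then exchange the roles of $\xi$ and $\zeta$. This gives

$$
a\le12d+12\,\mathbb E\big[z(\xi,y)^2+z(\xi,y')^2;\ D(\zeta)\le D(\xi)\big].
$$

Let $\eta=1/4000$, and let $v$ stand for $y$ or $y'$. By (4.2) applied to $\zeta$,

$$
\mathbb E[z(\xi,v)^2;\ D(\zeta)<\eta\bar F(v)]
=\mathbb E[F(v);\ D(\zeta)<\eta\bar F(v)]\le2d+72\eta a.
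$$

The resulting multiple of $a$ is $1728\eta a\le a/2$, which can be absorbed. In the remaining case, $\eta\bar F(v)\le D(\zeta)\le D(\xi)$. Thus

$$
a\lesssim d+\mathbb E\sum_v\pi_vz(\xi,v)^2\,\mathbf 1\{\eta\bar F(v)\le D(\xi)\}.
$$

For integers $j\ge1$ and $k\ge0$, define

$$
\mathcal E_j=\{x,x'\in M,\ 2^{j-1}<oD(\xi)\le2^j\},\qquad Y_j=\{v:\eta\bar F(v)\le2^j/o\},
$$

$$
T^{jk}_e=\{v\in Y_j:|z(e,v)|>7\cdot2^{-k}\}.
$$

For $|z|\le1$, we have $z^2\lesssim\sum_k4^{-k}\mathbf 1\{|z|>7\cdot2^{-k}\}$. Together with (4.4), this yields

$$
a\lesssim\hat a+d+\frac Wo+\sum_{j,k}4^{-k}\,\mathbb E[\pi(T_\xi^{jk});\mathcal E_j]. \tag{4.5}
$$

Fix $j$ and $k$. Write $\delta=2^j/o$, $b=2^{-k}$, $\Lambda=(2+K/o)2^{j+k}$ and $T_e=T_e^{jk}$. Parts 3 and 4 prove that

$$
b^2\,\mathbb E[\pi(T_\xi);\mathcal E_j]\lesssim
b^2\,\mathbb E\big[\hat\pi\{v:|z(\xi,v)|>b\};\mathcal E_j\big]
+\frac{b^2\log\Lambda}{o}\mathbb P(\mathcal E_j)+\frac{\delta K}{o\Lambda^3}. \tag{4.6}
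$$

**Part 3: A graph on the labels.** A union bound over all $K^2$ sets $T_e$ would be too costly. We show that most of them can be compared with sets indexed by a single label.

Form a bipartite graph on two copies of $[K]$, giving the edge $e$ the weight $w(e)=\mathbb P(\mathcal E_j,\xi=e)$. This graph is not random, and its total weight is at most $W$. The quantities $Q(v)=\sum_ew(e)z(e,v)^2$ satisfy

$$
Q(v)\le\bar F(v)\le\delta/\eta\quad(v\in Y_j),\qquad\sum_v\pi_vQ(v)\le\delta W. \tag{4.7}
$$

Call an edge *thick* if $w(e)\ge1/(o\Lambda^8)$. By (4.3), there are $O(K\Lambda^8)$ thick edges. Set them aside. Then repeatedly discard any vertex of weighted degree below $1/(o\Lambda^3)$, along with its remaining edges. This discards weight at most $2K/(o\Lambda^3)$.

Let $G$ be the graph that remains, with weighted degrees $\deg$. Let $\lambda_l$ be the eigenvalues of its random walk operator, with eigenfunctions $\phi_l$ orthonormal in $L^2(\deg)$. Since $w(e)/\deg(u')\le\Lambda^{-5}$ on each edge $e=(u,u')$ of $G$,

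$$
\sum_l\lambda_l^2=2\sum_{e=(u,u')\in G}\frac{w(e)^2}{\deg(u)\deg(u')}\le2K\Lambda^{-5}.
$$

So at most $8K\Lambda^{-5}$ eigenvalues exceed $1/2$.

Regard column $v$ of $B$ as a function on the vertices of $G$. Write $B_{uv}=f_v(u)+h_v(u)$, where $f_v$ is the projection onto the eigenfunctions with $\lambda_l>1/2$. Every function $f=\sum_lc_l\phi_l$ satisfies

$$
\sum_{e=(u,u')\in G}w(e)(f(u)-f(u'))^2=\sum_l(1-\lambda_l)c_l^2.
$$

This identity and the Cauchy–Schwarz inequality give

$$
\sum_u\deg(u)h_v(u)^2\le2Q(v),\qquad (f_v(u)-f_v(u'))^2\le Q(v)R(e) \tag{4.8}
$$

for each edge $e=(u,u')$ of $G$, where

$$
R(e)=\sum_{l:\,1/2<\lambda_l<1}\frac{(\phi_l(u)-\phi_l(u'))^2}{1-\lambda_l}.
$$

Here we used that eigenfunctions with $\lambda_l=1$ are constant across edges. The quantity $R(e)$ is a truncated effective resistance (compare Spielman and Srivastava, 2011).

The same identity gives $\sum_{e\in G}w(e)R(e)\le8K\Lambda^{-5}$. Discard the edges with $R(e)>\eta b^2/\delta$. Since $o\delta/b^2\le\Lambda^2$, Markov's inequality bounds their weight by $O(K/(o\Lambda^3))$. Call the surviving edges of $G$ *thin*.

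For a vertex $u$ of $G$ and a thin edge $e=(u,u')$, put

$$
Z_u=\{v\in Y_j:|h_v(u)|>3b\},\qquad O_e=\{v\in Y_j:|h_v(u)|>b,\ |h_v(u')|>b\}.
$$

On a thin edge, (4.7) and (4.8) give $|f_v(u)-f_v(u')|\le b$ for all $v\in Y_j$. By the triangle inequality,

$$
T_e\subset Z_u\cup Z_{u'}\subset O_e\cup\{v:|z(e,v)|>b\}. \tag{4.9}
$$

By (4.8), at most $2Q(v)o\Lambda^3/b^2$ vertices have $|h_v|>b$. The number of thin edges with $v\in O_e$ is at most the square of this number. Hence (4.3) and (4.7) give

$$
\sum_{e\text{ thin}}o\,\pi(O_e)\lesssim o^3\Lambda^6b^{-4}\delta^2W\lesssim K\Lambda^{10}. \tag{4.10}
$$

**Part 4: Sampling.** Let $\kappa=128\log\Lambda$. Call a set $T\subset[K]$ *undersampled* if $\pi(T)>2\hat\pi(T)+\kappa/o$. For a fixed $T$, Lemma 1 bounds the probability of this event by $e^{-\kappa/8}=\Lambda^{-16}$.

Conditionally on a given node belonging to $S_0$, the probability is at most $e^{-(\kappa-2)/8}$. Indeed, the conditioned sample can be obtained from an unconditioned one by replacing at most one node. Summing over the nodes with labels in $O_e$ gives

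$$
\mathbb P(\hat\pi(O_e)>0,\ T_e\text{ undersampled})\lesssim o\,\pi(O_e)\Lambda^{-16}.
$$

Call one of the $2K$ vertices $u$ *spoiled* if any of the following holds:

- $u\in G$ and $Z_u$ is undersampled;
- some thick edge $e$ at $u$ has $T_e$ undersampled;
- some thin edge $e$ at $u$ has $T_e$ undersampled and $\hat\pi(O_e)>0$.

By the count of thick edges and (4.10), $\sum_u\mathbb P(u\text{ spoiled})\lesssim K\Lambda^{-6}$. Two applications of the Cauchy–Schwarz inequality now give

$$
\begin{aligned}
\mathbb P(\mathcal E_j,\ \xi\text{ has a spoiled endpoint})
&\le6\sum_u\pi_u\,\mathbb P(u\in M,\ u\text{ spoiled})\\
&\le6\sum_u\pi_ue^{-o\pi_u/16}\,\mathbb P(u\text{ spoiled})^{1/2}
\lesssim\frac K{o\Lambda^3}.
\end{aligned}
$$

By Part 3, the same bound holds for the probability that $\mathcal E_j$ occurs and $\xi$ is a discarded edge. On $\mathcal E_j$ we always have $b^2\pi(T_\xi)\le D(\xi)\le\delta$. These two cases therefore contribute the last term of (4.6).

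Otherwise, $\xi$ is thick or thin and neither endpoint is spoiled. If $\xi$ is thick, or thin with $\hat\pi(O_\xi)>0$, then $\pi(T_\xi)\le2\hat\pi(T_\xi)+\kappa/o$. If $\xi$ is thin with $\hat\pi(O_\xi)=0$, then (4.9) gives

$$
\pi(T_\xi)\le\pi(Z_x)+\pi(Z_{x'})\le4\hat\pi\{v:|z(\xi,v)|>b\}+2\kappa/o.
$$

This proves (4.6).

**Part 5: Summation.** Sum (4.6) over $j$ and $k$. The events $\mathcal E_j$ are disjoint, and $\sum_k4^{-k}\mathbf 1\{|z|>2^{-k}\}\le2z^2$. So the first terms sum to $O(\hat a)$. The last terms sum to a constant multiple of

$$
\frac{K}{o^2(2+K/o)^3}\le\frac1o\log\Big(1+\frac Ko\Big).
$$

With $L=\log(2+K/o)$, the middle terms sum to at most a constant multiple of $o^{-1}\sum_j(L+j)\mathbb P(\mathcal E_j)$. For each $\theta>0$, there is a constant $C_\theta$ with $j\le\theta2^j+C_\theta$ for all $j$. Also, $o^{-1}\sum_j2^j\mathbb P(\mathcal E_j)\le2a$. Hence (4.5) gives

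$$
a\le C\Big\{\hat a+d+\frac{\log(1+K/o)}o+\frac{(L+C_\theta)W}{o}+\theta a\Big\},
$$

where $C$ is absolute and does not depend on $\theta$. Take $\theta=1/(2C)$. By (4.3), $LW\lesssim\log(1+K/o)$. Since also $a\le1$, the result follows. □

### 4.3 Lower bounds

The first lemma follows the usual lower bound arguments for blockmodels (Gao et al., 2015, 2016). It uses only that the design is independent of $A$ and includes each pair with probability $p$.

**Lemma 3.** *For every $r\ge0$, $\mathcal R\gtrsim\min\{\alpha^2,\epsilon_0/p\}$.*

*Proof.* For $\eta\le\alpha/4$, the Kullback–Leibler divergence between the Bernoulli laws with means $\alpha/2\pm\eta$ is at most $64\eta^2/\alpha$. Below, $c$ is a small absolute constant. All communities have proportion at least $1/(4K)$, so (3.1) implies (2.2) for large $n$.

First fix $K$ communities with sizes in $[n/(2K),2n/K]$. Let $P_{xy}=\alpha/2\pm\eta$, with a free sign for each $x\le y$. Changing one sign changes the joint law of the design and data by a divergence of at most $256pn^2\eta^2/(\alpha K^2)$. With $\eta^2=c\min\{\alpha^2,\alpha K^2/(pn^2)\}$, Assouad's lemma gives $\mathcal R\gtrsim\eta^2$.

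Next let $k$ be the largest power of two not exceeding $K$. Put $P_{xy}=\alpha/2+\eta H_{xy}$, where $H$ is the symmetric Sylvester–Hadamard matrix of order $k$. Assign $\lfloor n/(2k)\rfloor$ fixed nodes to each label. Give the other nodes, at least $n/2$ of them, independent uniform labels.

On the fixed nodes, rows of $\Theta$ with different labels are at squared distance at least $n\eta^2/2$. Changing one node's label changes the law of the observations by a divergence of at most $64pn\eta^2/\alpha$. Take $\eta^2=c\min\{\alpha^2,\alpha\log K/(pn)\}$. By Fano's inequality, or Pinsker's inequality if $k=2$, any rule misidentifies a given random label with probability at least $1/4$, even knowing all the others. Thus $\mathcal R\gtrsim\eta^2$ again. The two bounds together prove the lemma. □

**Lemma 4.** *If $r=0$, then $\mathcal R\gtrsim\alpha^2\psi$.*

*Proof.* If $o>m/(16C_0\log n)$, then (3.1) and (2.1) give $\psi\le K/o^2\lesssim1/(o+m)\lesssim1/(np)$, and Lemma 3 suffices. So assume $o\le m/(16C_0\log n)$.

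Draw the labels independently from a law $\nu$ whose positive masses are at least $2C_0\log n/m$. Then (2.2) fails with probability at most $n^{-10}$. This is negligible, since estimates may be clipped to $[0,\alpha]$ and $\psi\gtrsim n^{-2}$.

Given the labels on $S_0$, choose a permutation $\sigma$ of the labels that preserves $P$ and $\nu$ and fixes every label present in $S_0$. Obtain $g'$ from $g$ by applying $\sigma$ on the first $\lfloor s/2\rfloor$ parts.

Given the design, $g'$ has the same law as $g$, and the corresponding matrices $\Theta'$ and $\Theta$ agree on every used pair. Every estimator therefore has the same expected loss against both. A constant proportion of all pairs join a permuted part to an unpermuted one. It follows that the Bayes risk is at least

$$
\frac1{4n^2}\mathbb E\|\Theta-\Theta'\|_F^2\gtrsim\mathbb E(P_{\sigma(x)y}-P_{xy})^2, \tag{4.11}
$$

where $x,y\sim\nu$ are independent of each other and of $\sigma$. It remains to choose $P$, $\nu$ and $\sigma$.

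*Case 1: $o=0$.* Take two equally likely labels and $P=\alpha I$, and let $\sigma$ exchange the labels. The right side of (4.11) equals $\alpha^2$.

*Case 2: $K<4o$.* Take $k=\lfloor(K-1)/2\rfloor\ge K/4$ pairs of labels, each label having mass $1/(8o)$. One more label carries the remaining mass. Let $P_{xx}=\alpha$ for the paired labels, and let all other entries be zero.

Let $\sigma$ exchange the labels in each pair absent from $S_0$. A given pair is absent with probability at least $3/4$. So the right side of (4.11) is at least $3\alpha^2k/(64o^2)\gtrsim\alpha^2\psi$.

*Case 3: $K\ge4o\ge4$.* Put $\ell=\lfloor\log_4(K/o)\rfloor$ and $k=\lceil o/\ell\rceil$. Let $\nu$ be uniform on $k$ disjoint copies of $\mathbb F_2^{2\ell}$, which uses $k4^\ell\le K$ labels. Let $\omega$ be the standard symplectic form, with values in $\{0,1\}$; it is symmetric in characteristic two. Set $P_{xy}=\alpha\omega(x,y)$ within a copy, and $P_{xy}=0$ between copies.

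By Markov's inequality, a given copy receives fewer than $2\ell$ overlap nodes with probability at least $1/2$. In such a copy, choose $v\ne0$ that is $\omega$-orthogonal to all their labels, and put

$$
\sigma(x)=x+\omega(x,v)v.
$$

Let $\sigma$ be the identity on the other copies. Then $\sigma$ preserves $\omega$ and fixes the overlap labels. In a copy where $v$ was chosen, $\omega(\sigma(x),y)\ne\omega(x,y)$ exactly when $\omega(x,v)=\omega(y,v)=1$, which has probability $1/4$. So the right side of (4.11) is at least $\alpha^2/(8k)\gtrsim\alpha^2\psi$. □

### 4.4 Proof of bound for `SimpleSONNET`

**Lemma 5.** *If $1\le o\le m$, Algorithm 1 has risk $\lesssim\epsilon_0n/m+\alpha^2\psi$.*

*Proof.* Let $e_q$ and $e_q^0$ be the mean squared errors of $\tilde\Theta$ on $U_q\times U_q$ and $U_q\times S_0$. Since $sm\ge2n/3$, Lemma 2(a) gives

$$
s^{-1}\sum_q\mathbb Ee_q\lesssim\epsilon_0n/m. \tag{4.12}
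$$

Condition on the parts in the group of $U_q$ and on the edges within them, and suppose $U_q$ is balanced. Let $c_x$ be the mean squared error of the columns of $\tilde\Theta_{U_q,U_q}$ with true label $x$. Then $\sum_x\pi_xc_x\le2e_q$.

The overlap is a uniform subset of the at least $n/3$ nodes outside this group. So the conditional mean of $\hat\pi_x$ is at most $3\pi_x$. Nodes with the same label have the same column of $\Theta$, so Lemma 2(b) gives

$$
\mathbb Ee_q^0\lesssim\mathbb Ee_q+\alpha\log K/m. \tag{4.13}
$$

Fix $q\ne q'$ and put $e=e_q+e_{q'}+e_q^0+e_{q'}^0$. For every correspondence, the bounds on its marginals imply

$$
J(\Gamma;\Theta)\lesssim J(\Gamma;\tilde\Theta)+e,\qquad J(\Gamma;\tilde\Theta)\lesssim J(\Gamma;\Theta)+e.
$$

Suppose both parts are balanced. The twin correspondence has $J(\cdot\,;\Theta)=0$, so the minimizer in step 3 satisfies $J(\Gamma;\Theta)\lesssim e$. Let $\gamma$ be the law of $(g_i,g_{i'})$ under this minimizer. Its marginals lie between $\pi/6$ and $6\pi$. If either part is unbalanced, let $\gamma$ instead be the law of $(x,x)$ with $x\sim\pi$.

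Apply Theorem 3 with $B=P/\alpha$. The two terms of $J(\Gamma;\Theta)/\alpha^2$ give the two expectations on the right of (3.2). In the notation of Section 4.2, we obtain

$$
\alpha^2\,\mathbb ED(\xi)\lesssim\mathbb Ee+\alpha^2\psi.
$$

On the balanced event, Jensen's inequality gives

$$
\frac1{m^2}\sum_{i\in U_q,\,j\in U_{q'}}(\hat\Theta_{ij}-\Theta_{ij})^2\le6e_{q'}+3\alpha^2\,\mathbb E_\gamma D(\xi).
$$

Take expectations, average over $q\ne q'$, and use (4.12) and (4.13). □

**Lemma 6.** *If $o\ge m$, Algorithm 2 has risk $\lesssim\epsilon_0n/o$.*

*Proof.* We may condition on $S_0$ and assume that $S_0$ and $U$ are balanced. Let $e$ and $e^0$ be the mean squared errors of $\tilde\Theta$ on $U\times S_0$ and $S_0\times S_0$. Lemma 2(a) gives $\mathbb Ee\lesssim n^2\epsilon_0/(|U|o)$. Comparing each $u\in S_0$ with the nodes of $U$ in its community, Lemma 2(b) gives $\mathbb Ee^0\lesssim\mathbb Ee+\alpha\log K/o$.

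Comparison with the twin correspondence shows that the minimizer satisfies

$$
o^{-1}\mathbb E_\Gamma\|\Theta_{j,S_0}-\Theta_{j',S_0}\|^2\lesssim e+e^0.
$$

By balance, the same bound holds for $|U|^{-1}\mathbb E_\Gamma\|\Theta_{j,U}-\Theta_{j',U}\|^2$. Jensen's inequality then bounds the mean squared error on $U\times U$ by $O(e+e^0)$. Multiplying by $|U|^2/n^2$ completes the proof. □

**Proof of Theorem 1**

*Proof.* Lemmas 3 and 4 give the lower bound. The zero estimator has risk at most $\alpha^2$, which also settles the case $o=0$. For $o\ge1$, the upper bound follows from Lemmas 5 and 6, since $p\asymp(o+m)/n$. □

### 4.5 Proof of bound for `SONNET` with repetitions

We use the following matrix Bernstein inequality for random permutations.

**Lemma 7.** *(Mackey et al., 2014, Corollary 10.3) Let $(X_{jk})_{j,k=1}^N$ be fixed Hermitian $d\times d$ matrices with $\sum_{j,k}X_{jk}=0$ and $\|X_{jk}\|\le b$. Put $v=N^{-1}\|\sum_{j,k}X_{jk}^2\|$. For a uniformly random permutation $\sigma$ and $h\ge0$,*

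$$
\mathbb P\Big(\lambda_{max}\Big(\sum_jX_{j\sigma(j)}\Big)\ge h\Big)\le d\exp\Big(-\frac{h^2}{12v+4\sqrt2\,bh}\Big).
$$

Let $\Pi$ be the orthogonal projection on $\mathbb R^U$ that averages within each true community. Let $\Pi_\rho$ average within each *cell*, meaning the intersection of a true community with a part of round $\rho$.

**Lemma 8.** *With probability at least $1-1/n$, the true labeling is admissible and, for all distinct $\rho,\rho'<t$ and all $f\in\mathbb R^U$,*

$$
\|f-\Pi f\|\le2\|f-\Pi_\rho f\|+2\|f-\Pi_{\rho'}f\|. \tag{4.14}
$$

*Proof.* **Part 1: Admissibility.** There are at most $n^2$ parts, so (i) fails with probability at most $n^{-8}$. In rounds $0$ and $1$, all pairs within a part are fresh, and (ii) follows from (i).

Now let $2\le\rho<t$, so that $\rho\le s/16$. Condition on $S_0$, on balanced earlier rounds, and on $i,k$ sharing a part in round $\rho$. At least $sm\pi_y/2$ nodes of $U$ have label $y$. At most $3\rho m\pi_y\le3sm\pi_y/16$ of them shared an earlier part with $i$ or $k$.

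The number of the remaining nodes of label $y$ that fall in the current part is hypergeometric. Its mean is at least $5(m-2)\pi_y/16\ge0.3m\pi_y$. For a nonempty community, it is below $m\pi_y/4$ with probability at most $e^{-m\pi_y/240}\le n^{-10}$. A union bound over $(\rho,i,k,y)$ proves (ii).

**Part 2: Mixing.** Condition on $S_0$, on round $\rho$, and on the cell sizes in round $\rho'$. Assume the parts of both rounds are balanced. Fix a nonempty community $x$ with $N$ members in $U$, and put $\mu=m\pi_x$.

Restricted to this community, $\Pi_\rho-\Pi$ is a fixed projection $Q$. Similarly, $\Pi_{\rho'}-\Pi$ has the law of $EQ'E^T$, where $Q'$ is a fixed projection and $E$ is a uniform permutation matrix. The columns $u_j$ of $Q$ satisfy

$$
\sum_ju_j=0,\qquad\|u_j\|^2\le2/\mu,\qquad\sum_ju_ju_j^T=Q,\qquad\sum_j\|u_j\|^2=s-1.
$$

The analogous statements hold for the columns $u'_k$ of $Q'$.

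We have $QEQ'=\sum_ju_j(u'_{\sigma(j)})^T$ for a uniform permutation $\sigma$. Apply Lemma 7 to the Hermitian dilations of $u_j(u'_k)^T$, with $b=2/\mu$ and $v\le s/N\le2/\mu$. This gives

$$
\mathbb P(\|QEQ'\|\ge1/2)\le2ne^{-\mu/120}\le2n^{-19}.
$$

By a union bound, we may assume that $\|(\Pi_\rho-\Pi)(\Pi_{\rho'}-\Pi)\|\le1/2$ for all $\rho\ne\rho'$. Inequality (4.14) then follows from the identity

$$
f-\Pi f=(f-\Pi_\rho f)+\Pi_\rho(f-\Pi_{\rho'}f)+(\Pi_\rho-\Pi)(\Pi_{\rho'}-\Pi)(f-\Pi f).\qquad\square
$$

**Proof of Theorem 2**

*Proof.* Lemma 3 gives the lower bound, and the zero estimator gives $\mathcal R\le\alpha^2$. Since $t\ge\min(r+1,s)/32$, equation (2.1) gives $p\lesssim(o+tm)/n$. If $o\ge tm$, Lemma 6 completes the proof. Otherwise $p\lesssim t/s$, and it suffices to show that Algorithm 3 has risk $\lesssim\epsilon_0s/t$.

Fix a design satisfying Lemma 8, and restrict all matrices to $U\times U$. Let $\hat\Theta$ be the output, with fitted labeling $\hat g$. Put

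$$
\Delta=\hat\Theta-\Theta,\qquad L_\rho=s\sum_{(i,j)\text{ fresh in round }\rho}\Delta_{ij}^2,
$$

where the sum is over ordered pairs. Each pair is fresh at most twice, so Lemma 2(a) gives

$$
\mathbb E\sum_{\rho<t}L_\rho\lesssim sn^2\epsilon_0. \tag{4.15}
$$

Let $i,k$ lie in one cell of round $\rho$. The difference $\hat\Theta_{ij}-\hat\Theta_{kj}=\Delta_{ij}-\Delta_{kj}$ depends on $j$ only through $\hat g_j$. Since $\hat g$ is admissible,

$$
\sum_{j\in U}(\hat\Theta_{ij}-\hat\Theta_{kj})^2\le6s\sum_{j\text{ fresh with }i\text{ and }k}(\Delta_{ij}-\Delta_{kj})^2.
$$

Averaging over $k$ in the cell of $i$ and summing over $i$ gives $\|(I-\Pi_\rho)\hat\Theta\|_F^2\lesssim L_\rho$. Applying (4.14) to each column, we obtain, for $\rho\ne\rho'$,

$$
V:=\|(I-\Pi)\hat\Theta\|_F^2\lesssim L_\rho+L_{\rho'}.
$$

Now write $\Delta=\Delta^{(1)}+\Delta^{(2)}+\Delta^{(3)}$, where

$$
\Delta^{(1)}=(I-\Pi)\hat\Theta,\qquad\Delta^{(2)}=\Pi\hat\Theta(I-\Pi),\qquad\Delta^{(3)}=\Pi\hat\Theta\Pi-\Theta.
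$$

Since $\hat\Theta$ is symmetric, the first two matrices have squared Frobenius norm at most $V$. Each row of $\Delta^{(1)}$ is a function of $\hat g_j$, and each column of $\Delta^{(2)}$ is a function of $g_i$. Condition (i) for the two labelings therefore gives

$$
s\sum_{(i,j)\text{ fresh in round }\rho}(\Delta^{(l)}_{ij})^2\le3V,\qquad l=1,2.
$$

Each row of $\Delta^{(3)}$ is a function of $g_j$. Conditions (i) and (ii) for $g$, with $k=i$, give

$$
\|\Delta^{(3)}\|_F^2\le6s\sum_{(i,j)\text{ fresh in round }\rho}(\Delta^{(3)}_{ij})^2\lesssim L_\rho+V.
$$

Thus $\|\Delta\|_F^2\lesssim L_\rho+L_{\rho'}$. Averaging over $\rho\ne\rho'$ and using (4.15) gives $\mathbb E\|\Delta\|_F^2\lesssim n^2\epsilon_0s/t$. □

### 4.6 Proof of bound for community detection

**Proof of Corollary 1**

*Proof.* We adapt the $K$-means argument of Lei and Rinaldo (2015). Let $\check\Theta$ be a matrix with at most $K$ distinct rows that is nearest to $\hat\Theta$. Then $\|\check\Theta-\Theta\|_F\le2\|\hat\Theta-\Theta\|_F$.

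Call node $i$ *good* if $\|\check\Theta_{i*}-\Theta_{i*}\|^2<n\tau\alpha^2/4$, and *bad* otherwise. The expected proportion of bad nodes is $\lesssim\mathcal R/(\tau\alpha^2)$. Good nodes from different communities lie in different clusters.

Suppose $l$ communities have no good node. There are at most $K$ clusters, so at most $l$ communities have good nodes in more than one cluster. These contain at most $\beta$ times as many nodes as there are bad nodes. Match each remaining community that has a good node with the cluster of its good nodes. The number of errors is then at most $1+\beta$ times the number of bad nodes. □

## 5 Comparison with Other Methods

**Label Matching** The procedures `MatchBF` and `MatchGreedy` count agreements on the overlap, so they receive no information about communities absent from it. The guarantee of Chakrabarty et al. (2025a) includes the failure probability $K\exp\{-o\pi_{min}^3/(4(1+\pi_{min})^2)\}$, which is below one only when $o\gtrsim K^3\log K$. The analysis of `GALE` (Mukherjee et al., 2021) uses intersections of size at least of order $(\log n)/\pi_{min}$. Algorithm 1 compares how nodes *connect* to the overlap, and under the conditions of Corollary 1 its requirement on the overlap is only $o\gg\log K$.

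**Completion from Overlapping Blocks** Bishop and Yu (2014), Zhou et al. (2023), and Zheng and Tang (2024) align spectral embeddings of overlapping submatrices. Their guarantees need an overlap at least as large as the rank, which can be $K$ here. Mukherjee and Chakrabarti (2019) estimate edge probabilities from overlapping subgraphs by neighborhood smoothing and evaluate the method experimentally. Theorem 1 covers overlaps both below and above the rank, and it has a matching lower bound.

**Independent Sampling** The upper bounds of Gao et al. (2016) and Gaucher and Klopp (2019) assume independent sampling indicators. Theorem 2 reaches the same rate from as few as two random partitions into cliques. Theorem 1 shows that one partition does not suffice in general.

**Scope** Our results describe the information in the used pairs, and they are not guarantees for the voting rule of `SONNET`. The estimators use $K$ and $\alpha$, and they pool data across subgraphs. Like the optimal least squares estimators for fully observed networks, they are not known to be computable in polynomial time. We have not determined the risk outside (2.2) and (3.1). In particular, Case 2 of Lemma 4 needs three communities.
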